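# On Residual Variance Estimation Without Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract** Residual variance estimation is studied for independent observations that need not share a regression function. Liitiäinen, Corona and Lendasse obtained a bias of order $M^{-2\gamma/n}$ for sample size $M$, Hölder exponent $\gamma\le 1$ and dimension $n>2\gamma$. They assumed a common conditional mean and asked whether this assumption can be removed. We remove it and determine the exact order of the additional error that its removal causes. The optimal rate is attained by one pass of the least mean squares recursion in random order, with arbitrary input distributions and heteroscedastic noise. On the cube, every $\gamma>0$ is allowed. The bias is always nonnegative, which yields an estimator that needs no knowledge of the smoothness or of the amount of nonstationarity.

**Keywords** Residual variance · Nonstationarity · Least mean squares · Minimax rate · Adaptive estimation

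## 1 Introduction

The residual variance is the mean squared error left when the best function of the inputs is subtracted from the output. An estimate of it shows how well a model could perform before any model is chosen. When data are pooled over sites or time periods, the relation between input and output may change within the sample. The best error attainable by a single model is still well defined, but it is harder to estimate.

Nearest neighbor estimators for heteroscedastic noise go back to [6]. Liitiäinen, Corona and Lendasse [10] treated independent, non-identically distributed inputs in a metric space of packing dimension $n$. Their main theorem, combined with their bound on neighbor distances, gives a bias of order $M^{-2\gamma/n}$ for a Hölder exponent $\gamma\le1$ with $2\gamma<n$. It requires *stationarity*: $E[Y_i|X_i=x]$ must not depend on $i$. The removal of this condition is posed as an open question in [10, Sect. 5].

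Later work has gone in other directions. Nearest neighbor statistics are analyzed further in [11,5]. Smoothness above one is exploited on regular grids in [3], and for iid inputs under regularity conditions on the design in [13,12]. For iid data with constant noise variance, faster rates are available [14,7], and the minimax exponent under a rough design density was found in [1]. To our knowledge, all these results rely on a common conditional mean. The closest work on heterogeneous samples is [8], where testing the average of discrete distributions from one draw of each is shown to be harder than in the iid case.

We answer the question of [10]. Let $D$ be the mean squared deviation of the individual regression functions from the pooled one, and let $K\le M$ bound the ratio of each input density to the average density. For $2\gamma<n$ we construct an estimator whose bias is at most a constant times

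$$B_M(D,K)=M^{-2\gamma/n}+\min\left\{\frac{DK}{M},\ \Big(\frac DM\Big)^{2\gamma/(2\gamma+n)}\right\}.\tag{1}$$

The case $D=0$ gives the order obtained in [10]. No estimator can improve the second term, so that order survives exactly when $DK=O(M^{1-2\gamma/n})$. In particular, stationarity can be dropped at no cost when the inputs are identically distributed. For unrestricted designs, the minimax error is of order $M^{-1/2}+B_M(D,M)$, with no logarithmic gap. At any fixed confidence level, this error is attained without knowing $\gamma$, the Hölder constant, $D$ or $K$.

The estimator uses the recursion of Widrow and Hoff [17], and our deterministic energy bound is of the type proved in [4]. Expanded in powers of a triangular Gram matrix, the estimator is a sum of statistics of the kind used in [9], which are related to the higher order influence functions of [14]. Leave-one-out stability has been used for random order optimization in [15]. Our main technical contribution is a two-sided bias bound that holds without a common conditional mean.

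Sect. 2 states the problem, and Sect. 3 develops bounds for the recursion. The estimator is defined in Sect. 4 and analyzed in Sect. 5. Lower bounds are proved in Sect. 6.

## 2 Residual Variance Estimation

Let $(X_i,Y_i)_{i=1}^M$ be independent with values in $\mathcal X\times[-1,1]$. The outputs are bounded in [10] as well. Let $p_i$ be the density of $X_i$ with respect to some dominating measure. This may be a counting measure, so fixed designs are included. Put $q=M^{-1}\sum_ip_i$ and $m_i(x)=E[Y_i|X_i=x]$.

### 2.1 Problem Statement

The quantity to be estimated is

$$V_M=\inf_g\frac1M\sum_{i=1}^ME[(Y_i-g(X_i))^2],$$

where $g$ ranges over bounded measurable functions. By [10, Theorem 1], the infimum is attained at the pooled regression function $m=\sum_ip_im_i/\sum_ip_i$.

Write $\mu_i=m(X_i)$ and $r_i=Y_i-\mu_i$. Then $|\mu_i|\le1$, $|r_i|\le2$ and $V_M=M^{-1}\sum_iE[r_i^2]$. Stationarity would give $E[r_i|X_i]=0$ for each $i$. Without it we only have

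$$\sum_{i=1}^ME[r_iu(X_i)]=0\quad\text{for all bounded measurable }u.\tag{2}$$

We measure heterogeneity by

$$D_i=E[(m_i(X_i)-m(X_i))^2],\qquad D=\frac1M\sum_iD_i,\qquad K=\max_i\operatorname*{ess\,sup}_{q>0}\frac{p_i}{q}.$$

One always has $D_i\le4$, $0\le D\le1$ and $1\le K\le M$.

### 2.2 Smoothness Conditions

For rates of convergence we assume that a version of $m$ satisfies one of the following conditions. The first is that of [10].

**(A)** The metric space $(\mathcal X,\rho)$ has diameter at most one. The largest number $N_{packing}(\epsilon)$ of points at mutual distances above $\epsilon$ is at most $C_n\epsilon^{-n}$ for $0<\epsilon<1$. For some $0<\gamma\le1$, we have $|m(x)-m(y)|\le C_m\rho(x,y)^\gamma$.

**(B)** $\mathcal X=[0,1]^n$ and $\gamma>0$. The derivatives of $m$ of orders $0,\dots,\lceil\gamma\rceil-1$ are bounded by $C_m$. Those of the highest order are Hölder continuous with exponent $\gamma+1-\lceil\gamma\rceil$ and constant $C_m$.

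No regularity is required of the $m_i$, the $p_i$ or the conditional variances. Constants $c,C>0$ may change from line to line, and never depend on $M$, $D$ or $K$.

## 3 Least Mean Squares in Random Order

### 3.1 Basic Definitions

Fix a measurable map $\phi:\mathcal X\to\mathbb R^d$ with $|\phi(x)|^2\le t\le1/2$, where $|\cdot|$ is the Euclidean norm, and put $\phi_i=\phi(X_i)$. Give the observations independent uniform times $U_i\in(0,1)$, independent of the data. The triples $\xi_i=(X_i,Y_i,U_i)$ are independent. Define $M\times M$ matrices by

$$L_{ij}=\phi_i^T\phi_j\,1(U_j<U_i),\qquad A=(I+L)^{-1},\qquad W=I-A.$$

For $a\in\mathbb R^M$ let $\theta_a(v)=\sum_{U_j<v}(Aa)_j\phi_j$. Then

$$(Aa)_i=a_i-\phi_i^T\theta_a(U_i).\tag{3}$$

Thus $\theta_a$ is the least mean squares iterate for the outputs $a$, and $Aa$ is its vector of prediction errors.

At time $U_i$ the iterate changes from $\theta$ to $(I-\phi_i\phi_i^T)\theta+a_i\phi_i$. Let $\Pi(u,v)$ be the product of the contractions $I-\phi_s\phi_s^T$ over $u<U_s<v$, with later factors on the left. Solving the recursion gives

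$$W_{ij}=\phi_i^T\Pi(U_j,U_i)\phi_j\,1(U_j<U_i).\tag{4}$$

A superscript $-s$ means that the recursion is run without $\xi_s$, all else (including $m$) being unchanged. *Time reversal* means replacing every $U_i$ by $1-U_i$. It preserves the joint distribution and transposes $A$ and $W$.

**Theorem 1** *For $a\in\mathbb R^M$ and $w\in\mathbb R^d$ put $\hat H=|w|^2+\sum_i(a_i-\phi_i^Tw)^2$. Then*

$$|Aa|^2+|\theta_a(1)|^2\le2a^TAa\le4\hat H,\qquad \sup_v|\theta_a(v)|^2\le4\hat H.\tag{5}$$

*Moreover, $\|A\|\le2$, $|W_{ij}|\le t$, and each row and column of $W$ has sum of squares at most $t$. For $i\ne s$,*

$$\theta_a(v)-\theta_a^{-s}(v)=1(U_s<v)\,\Pi(U_s,v)\phi_s(Aa)_s,\tag{6}$$

$$(Wa)_i-(Wa)_i^{-s}=W_{is}(Aa)_s,\qquad a^TAa-(a^TAa)^{-s}=(Aa)_s(A^Ta)_s.\tag{7}$$

*Proof* Let $e=Aa$. By (3), $|\theta_a|^2$ changes at time $U_i$ by $2a_ie_i-(2-|\phi_i|^2)e_i^2$. Hence $Z^2=|\theta_a(v)|^2+\sum_{U_i<v}e_i^2$ satisfies

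$$Z^2\le2\sum_{U_i<v}a_ie_i=2w^T\theta_a(v)+2\sum_{U_i<v}(a_i-\phi_i^Tw)e_i\le2\hat H^{1/2}Z.$$

This proves (5), and the choice $w=0$ gives $\|A\|\le2$.

The bound $|W_{ij}|\le t$ follows from (4). The squared norm of $\Pi(U_j,v)\phi_j$ is initially at most $t$, and it decreases by at least $W_{ij}^2$ at each later time $U_i$. This bounds the column sums, and time reversal bounds the row sums.

The iterates with and without $\xi_s$ agree until $U_s$, when they separate by $e_s\phi_s$. Their difference is then multiplied by the later contractions. This gives (6), and hence the first identity in (7). Consequently $a^TAa$ changes by $a_se_s-\sum_ia_iW_{is}e_s=(A^Ta)_se_s$. □

### 3.2 Moment Bounds for Non-Identical Distributions

Put $G_i=E[\phi_i\phi_i^T]$, $G=\sum_iG_i$ and $\|g\|_*^2=g^T(I+G)^{-1}g$. Since $G_i\preceq tI$, we have $|G_ip|^2\le t\,p^TG_ip$ for $p\in\mathbb R^d$. Therefore, if random vectors $y_i$ and scalars $e_i$ satisfy $|y_i|\le\sqrt t\,|e_i|$, the Cauchy–Schwarz inequality gives

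$$\Big|\sum_ip^TG_iE[y_i]\Big|\le t\,(p^TGp)^{1/2}\Big(\sum_iE[e_i^2]\Big)^{1/2}.\tag{8}$$

For a deterministic $g\in\mathbb R^d$ define

$$F_g(v)=\int_0^v\Pi(u,v)g\,du,\qquad R=\iint_{0<u<v<1}\Pi(u,v)\,du\,dv,$$

$$f_i(g)=\phi_i^TF_g(U_i),\qquad f_i^*(g)=\int_{U_i}^1g^T\Pi(U_i,v)\phi_i\,dv.$$

Time reversal exchanges $f_i$ and $f_i^*$. Removing one factor from $\Pi$ gives

$$F_g^{-s}(v)-F_g(v)=1(U_s<v)\,\Pi(U_s,v)\phi_sf_s(g),\qquad g^T(R^{-s}-R)g=f_s^*(g)f_s(g).\tag{9}$$

**Theorem 2** *For every $g\in\mathbb R^d$ and every index $s$,*

$$\tfrac12\|g\|_*^2\le E[g^TRg]\le8\|g\|_*^2,\qquad \sum_iE[f_i(g)^2]\le16\|g\|_*^2,\qquad E[f_s(g)^2|\xi_s]\le24t\|g\|_*^2.$$

*The last two bounds also hold for $f^*$. If one observation is deleted, the upper bounds remain valid with an extra factor $3/2$.*

*Proof* Between the times $U_i$ we have $F_g'=g$, and at $U_i$ the function $F_g$ jumps by $-f_i(g)\phi_i$. Hence

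$$|F_g(v)|^2+\sum_{U_i<v}f_i(g)^2\le2\int_0^vg^TF_g(u)\,du,\qquad g=F_g(1)+\sum_if_i(g)\phi_i.\tag{10}$$

Let $Z^2$ be the supremum over $v\in[0,1]$ of the expected left side of the inequality in (10). It is finite because $|F_g|\le|g|$. Put $p=(I+G)^{-1}g$, so that $g=p+Gp$ and $\|g\|_*^2=|p|^2+p^TGp$.

Since $F_g(U_i)=F_g^{-i}(U_i)$, independence gives

$$\sum_i\int_0^vp^TG_iE[F_g^{-i}(u)]\,du=E\Big[\sum_{U_i<v}(p^T\phi_i)f_i(g)\Big]\le(p^TGp)^{1/2}Z.$$

By (8) and (9), replacing $F_g^{-i}$ by $F_g$ changes the left side by at most $t(p^TGp)^{1/2}Z$. Thus

$$E\int_0^vg^TF_g(u)\,du\le\big(|p|+(1+t)(p^TGp)^{1/2}\big)Z\le2\|g\|_*Z.$$

Together with (10), this gives $Z^2\le16\|g\|_*^2$. Since $g^TRg=\int_0^1g^TF_g$, it also gives $E[g^TRg]\le8\|g\|_*^2$.

For the lower bound, multiply the identity in (10) by $p^T$, take expectations, and apply Cauchy–Schwarz and the inequality in (10). The result is

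$$\|g\|_*^2\le\|g\|_*\big(2E[g^TRg]\big)^{1/2}.$$

Finally, $I+G\preceq(1+t)(I+G-G_s)$, so deleting $\xi_s$ multiplies $\|g\|_*^2$ by at most $3/2$. In particular, $E|F_g^{-s}(v)|^2\le24\|g\|_*^2$ for every $v$. The conditional bound follows from $f_s(g)^2\le t|F_g^{-s}(U_s)|^2$. Time reversal gives the statements about $f^*$. □

## 4 Estimation from a Nonstationary Sample

Let $N[i,k]$ be the index of the $k$-th nearest neighbor of $X_i$, with ties resolved in favor of the smallest index. The estimator of [10] is

$$\frac1M\sum_{i=1}^M(Y_i-Y_{N[i,1]})(Y_i-Y_{N[i,2]}).\tag{11}$$

Without stationarity it can be inconsistent.

*Example 1* Let $M\ge4$ be even, and set $X_{2k-1}=X_{2k}=k/M$, $Y_{2k-1}=1$ and $Y_{2k}=-1$. Then $m=0$ and $V_M=1$. The members of a pair are each other's nearest neighbors and have the same second neighbor, with output $y$, say. Together they contribute $2(1-y)+2(1+y)=4$ to the sum. Thus (11) equals $2$ for every such $M$.

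We use instead

$$\hat V(\phi)=\frac1MY^TAY=\frac1M\sum_{i=1}^MY_i\big(Y_i-\phi_i^T\theta_Y(U_i)\big).\tag{12}$$

As in (11), each $Y_i^2$ has coefficient $1/M$, which is what accommodates heteroscedastic noise.

It remains to choose $\phi$. For an integer $J\ge0$ we construct maps $\psi_0,\dots,\psi_J$ that do not depend on $m$ or $\gamma$, where $|\psi_j|\le1$ and $\psi_j$ has at most $C2^{nj}$ coordinates. They have the property that, for $\gamma\le n/2$, there are vectors $w_j$ with

$$|w_j|^2\le C2^{(n-2\gamma)j},\qquad \sup_x\Big|m(x)-\sum_{j=0}^Jw_j^T\psi_j(x)\Big|\le C2^{-\gamma J}.\tag{13}$$

Under (A), let $\mathcal A_0$ be a single point and let $\mathcal A_j$, $j\ge1$, be a maximal $2^{-j}$-packing. Let $\pi_j$ map each point to its nearest element of $\mathcal A_j$, with ties resolved in a fixed order. Then $\rho(x,\pi_j(x))\le2^{-j}$. Set $x_J=\pi_J(x)$ and $x_j=\pi_j(x_{j+1})$ for $j<J$, and let $\psi_j(x)\in\mathbb R^{\mathcal A_j}$ be the indicator vector of $x_j$. Take $w_0=m(x_0)$ and $w_j(a)=m(a)-m(\pi_{j-1}(a))$ for $a\in\mathcal A_j$. The entries of $w_j$ are $O(2^{-\gamma j})$, and the sum in (13) telescopes to $m(x_J)$. This proves (13).

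Under (B), partition $\mathcal X$ into dyadic cubes $Q$ of side $2^{-j}$ with lower corners $a_Q$. The coordinates of $\psi_j$ are $c\,(2^j(x-a_Q))^\nu1_Q(x)$, where $\nu$ ranges over multi-indices of degree below $n/2$ and $c=c(n)$ ensures $|\psi_j|\le1$. Let $T_j$ be the piecewise Taylor polynomial of $m$ of degree $\lceil\gamma\rceil-1$, and put $T_{-1}=0$. Then $|m-T_j|\le C2^{-\gamma j}$. On each $Q$, the difference $T_j-T_{j-1}$ is a polynomial bounded by $C2^{-\gamma j}$. By equivalence of norms its coefficients in the scaled monomials obey the same bound, which proves (13).

In both cases define

$$\phi_{J,t}=\sqrt{t/2}\,\Big(\frac{\psi_j}{J-j+1}\Big)_{j=0}^J,$$

so that $|\phi_{J,t}|^2\le t$. For a small constant $\tau>0$, let $\Phi$ consist of the following maps:

- $\phi_{J,t}$ with $t=\tau2^{nJ}/M$, for every $J\ge0$ with $2^{nJ}\le M$;
- one further map $\phi_{J,\tau}$, where $J$ is the largest integer with $2^{nJ}\le\sqrt M$.

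The adaptive estimator is

$$\tilde V=\min_{\phi\in\Phi}\hat V(\phi).\tag{14}$$

## 5 Properties of the Estimator

The main theorem determines the bias up to absolute constants, for any feature map and without smoothness assumptions. Define

$$H=\min_{w\in\mathbb R^d}\Big\{|w|^2+\sum_iE[(\mu_i-\phi_i^Tw)^2]\Big\},\qquad g_i=E[r_i\phi_i],\qquad\Gamma=\sum_i\|g_i\|_*^2,$$

and put $\beta=\beta(\phi)=(H+\Gamma)/M$. Here $H$ measures approximation error, while $\Gamma$ vanishes under stationarity.

**Theorem 3** *If $|\phi|^2\le t\le10^{-3}$, then for every independent sample as in Sect. 2,*

$$\frac{\beta}{20}\le E[\hat V(\phi)]-V_M\le9\beta.\tag{15}$$

*Moreover,*

$$\Gamma\le\min\{tMD,\ KD,\ 4d\}.\tag{16}$$

*Proof* Put $S=E[\mu^TA\mu]$, $e=A\mu$ and $\theta=\theta_\mu$. Time reversal gives $E[\mu^TAr]=E[r^TA\mu]$, so

$$M(E[\hat V(\phi)]-V_M)=S+2E[r^Te]-E[r^TWr].\tag{17}$$

By (2), $\sum_ig_i=0$. Set $h_i=f_i(g_i)$ and $h_i^*=f_i^*(g_i)$. Theorems 1 and 2 give

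$$E|e|^2+E|\theta(1)|^2\le2S\le4H,\qquad E|h|^2\le24t\Gamma,\qquad E|h^*|^2\le24t\Gamma.\tag{18}$$

We treat the three terms of (17) in turn.

*The first term.* We show that $H\le15S$. Let $\ell_i(w)=E[(\mu_i-\phi_i^Tw)^2]$ and $\ell=\sum_i\ell_i$, regarded as deterministic functions of $w$. Independence and (6) give, respectively,

$$E[e_i^2]=\int_0^1E[\ell_i(\theta^{-i}(v))]\,dv,\qquad \ell_i(\theta(v))\le2\ell_i(\theta^{-i}(v))+2t^2e_i^2.$$

By convexity and (18), the mean path $\bar\theta(v)=E[\theta(v)]$ therefore satisfies

$$|\bar\theta(1)|^2+\int_0^1\ell(\bar\theta(v))\,dv\le7S.\tag{19}$$

Let $b=\sum_iE[\mu_i\phi_i]$. Conditioning on $U_i$ in each summand of $\theta(v)$ and using (3), we get

$$\bar\theta'=b-\sum_iG_iE[\theta^{-i}]=b-G\bar\theta+\eta,\qquad \eta=\sum_iG_iE[\theta-\theta^{-i}].$$

By (6), (8) and (18), $|p^T\eta|\le t(2S\,p^TGp)^{1/2}$ for every $p$.

Let $\omega$ solve $\omega'=b-G\omega$ with $\omega(0)=0$. Since $\omega'=-\frac12\nabla\ell(\omega)$, the function $\ell(\omega(v))$ is nonincreasing. The difference $\delta=\bar\theta-\omega$ satisfies

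$$(|\delta|^2)'=-2\delta^TG\delta+2\delta^T\eta\le-\delta^TG\delta+2t^2S.$$

Hence $|\delta(1)|^2+\int_0^1\delta^TG\delta\le2t^2S$. Using (19) and $\ell(\omega)\le2\ell(\bar\theta)+2\delta^TG\delta$, we obtain

$$H\le|\omega(1)|^2+\ell(\omega(1))\le|\omega(1)|^2+\int_0^1\ell(\omega)\le14S+4t^2S\le15S.$$

*The second term.* By (2), (3) and independence,

$$E[r^Te]=-\sum_i\int_0^1g_i^TE[\theta^{-i}(v)]\,dv.$$

Since $\sum_ig_i=0$, we may replace $-\theta^{-i}$ by $\theta-\theta^{-i}$. Then (6) gives $E[r^Te]=\sum_iE[h_i^*e_i]$. By (18),

$$2|E[r^Te]|\le2(48t\Gamma S)^{1/2}\le7\sqrt t\,(S+\Gamma).\tag{20}$$

*The third term.* Conditioning on $U_i$ and $U_j$ in (4) gives

$$E[r^TWr]=\sum_{i\ne j}E[g_i^TR^{-ij}g_j],$$

where $R^{-ij}$ omits both observations. Define $R_{ij}$ by $R^{-ij}=R^{-i}+R^{-j}-R+R_{ij}$. From $\sum_{j\ne i}g_j=-g_i$ and (9),

$$\sum_{i\ne j}g_i^T(R^{-i}+R^{-j}-R)g_j=-\sum_ig_i^TRg_i-2h^{*T}h.$$

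The matrix $R_{ij}$ is the integral of the second difference $\Pi-\Pi^{-i}-\Pi^{-j}+\Pi^{-ij}$. This difference vanishes unless both $U_i$ and $U_j$ lie in $(u,v)$. For $u<U_j<U_i<v$ it equals $\Pi(U_i,v)\phi_iW_{ij}\phi_j^T\Pi(u,U_j)$. Accounting for both orders,

$$g_i^TR_{ij}g_j=h_i^*W_{ij}h_j+f_j^*(g_i)W_{ji}f_i(g_j).$$

Since $2I-W=I+A$, it follows that

$$-E[r^TWr]=\sum_iE[g_i^TRg_i]+E[h^{*T}(I+A)h]-\sum_{i\ne j}E[f_j^*(g_i)W_{ji}f_i(g_j)].$$

The first sum lies in $[\Gamma/2,8\Gamma]$ by Theorem 2. The middle term has modulus at most $72t\Gamma$, by (18) and $\|I+A\|\le3$. The last sum has modulus at most

$$t\Big(\sum_{i,j}E[f_j^*(g_i)^2]\Big)^{1/2}\Big(\sum_{i,j}E[f_i(g_j)^2]\Big)^{1/2}\le16t\Gamma.$$

Combining these bounds with (20), the right side of (17) lies between

$$(1-7\sqrt t)S+(\tfrac12-88t-7\sqrt t)\Gamma\quad\text{and}\quad(1+7\sqrt t)S+(8+88t+7\sqrt t)\Gamma.$$

As $H/15\le S\le2H$ and $t\le10^{-3}$, this proves (15).

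To prove (16), note that $g_i=E[(m_i-m)(X_i)\phi_i]$. Hence $g_ig_i^T\preceq D_iG_i$ by Cauchy–Schwarz. We also have $G_i\preceq tI$ and $G_i\preceq(K/M)G$. Thus $g_ig_i^T\preceq D_i\min\{t,K/M\}(I+G)$, which gives $\|g_i\|_*^2\le D_i\min\{t,K/M\}$. Finally, $D_i\le4$ gives $\Gamma\le4\operatorname{tr}((I+G)^{-1}G)\le4d$. □

**Corollary 1** *Assume (A) or (B), and let $\tau\le10^{-3}$. If $2\gamma<n$, some $\phi\in\Phi$ satisfies $\beta(\phi)\le CB_M(D,K)$, and hence*

$$0\le E[\hat V(\phi)]-V_M\le CB_M(D,K).$$

*If $2\gamma\ge n$, some $\phi\in\Phi$ satisfies $\beta(\phi)\le CM^{-1/2}$. The constant depends only on $n,\gamma,C_n,C_m,\tau$. The choice of $\phi$ depends only on $n,\gamma,M,D,K$, and $D$ and $K$ may be replaced throughout by upper bounds in $[0,1]$ and $[1,M]$.*

*Proof* For $\gamma\le n/2$, insert $w=(\sqrt{2/t}\,(J-j+1)w_j)_j$ in the definition of $H$. By (13), the map $\phi_{J,t}$ has

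$$\frac HM\le C2^{-2\gamma J}+\frac C{tM}\sum_{j=0}^J(J-j+1)^22^{(n-2\gamma)j}.\tag{21}$$

If $2\gamma<n$, the sum is at most $C2^{(n-2\gamma)J}$. With $t=\tau2^{nJ}/M$, inequality (16) then yields

$$\beta\le C2^{-2\gamma J}+\frac DM\min\{2^{nJ},K\}.$$

The largest admissible $J$ gives $\beta\le CM^{-2\gamma/n}+DK/M$. If $D>0$, the largest $J$ with $2^{nJ}\le\min\{M,(M/D)^{n/(2\gamma+n)}\}$ gives

$$\beta\le CM^{-2\gamma/n}+C(D/M)^{2\gamma/(2\gamma+n)}.$$

Take the better of these two choices.

If $2\gamma\ge n$, the smoothness condition also holds with exponent $n/2$, possibly with a larger constant. For the additional map in $\Phi$, (16) and (21) give

$$\beta\le C\big(2^{-nJ}+(J+1)^3/M+2^{nJ}/M\big)\le CM^{-1/2}.\qquad\square$$

*Example 2* Suppose that the sample is pooled from $k$ unlabeled sources of equal size, each with its own input distribution, so that $K\le k$. If $m$ is Lipschitz and $n>2$, the bias is $O(M^{-2/n}+k/M)$, however much the $m_i$ differ. The order in [10, Corollary 1] is therefore retained for up to $M^{1-2/n}$ sources. Under (B) with $\gamma=2$ and $n>4$, the bias is $O(M^{-4/n}+k/M)$.

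We turn to the variance. For independent $\xi_j$, a bounded function $Z$ of them, and bounded variables $Z^{-j}$ that are functions of all but $\xi_j$,

$$E|Z-EZ|^p\le C\,E\Big[\Big(\sum_j(Z-Z^{-j})^2\Big)^{p/2}\Big],\qquad p\in\{2,4\}.\tag{22}$$

For $p=2$ this is the Efron–Stein inequality. Both cases follow from two classical results. Let $E_j$ denote conditioning on $\xi_1,\dots,\xi_j$, and put $\Delta_j=Z-Z^{-j}$. The martingale differences of $Z$ are $d_j=E_j\Delta_j-E_{j-1}\Delta_j$. Burkholder's inequality [2] gives $\|\sum d_j\|_p\le C_p\|(\sum d_j^2)^{1/2}\|_p$. Stein's inequality [16, Chap. IV] gives $\|(\sum(E_j\Delta_j)^2)^{1/2}\|_p\le C_p\|(\sum\Delta_j^2)^{1/2}\|_p$ for any filtration and $1<p<\infty$, and so applies also to $E_{j-1}$. Together they yield (22).

We compare the estimator with the unobservable average $V^\circ=M^{-1}\sum_ir_i^2$, which has mean $V_M$ and variance at most $4/M$.

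**Theorem 4** *There are absolute constants $t_0\in(0,10^{-3}]$ and $C$ such that $|\phi|^2\le t\le t_0$ implies*

$$\operatorname{Var}(\hat V(\phi)-V^\circ)\le C\Big(\frac{t+\beta}M+t\beta^2\Big).\tag{23}$$

*Consequently, $E[(\hat V(\phi)-V_M)^2]\le C(M^{-1}+\beta^2)$.*

*Proof* We keep the notation of the proof of Theorem 3. Put $z=Wr$, $\zeta=AY-r=e-z$ and $\zeta^*=A^TY-r$. By (7), deleting $\xi_s$ changes $Y^TAY-|r|^2$ by $r_s(\zeta_s+\zeta_s^*)+\zeta_s\zeta_s^*$. From (22) and time reversal,

$$M^2\operatorname{Var}(\hat V(\phi)-V^\circ)\le C\sum_sE[e_s^2+e_s^4+z_s^2+z_s^4].\tag{24}$$

To bound the terms in $e$, apply Theorem 1 with $a=\mu$ and the vector $w$ attaining $H$. Then $E[\hat H]=H$. The random summands of $\hat H$ are independent and lie in $[0,2+2tH]$, so $E[\hat H^2]\le2H+2H^2$. By (3) and (5), $e_s^2\le2+8t\hat H$ and $|e|^2\le4\hat H$. Hence

$$\sum_sE[e_s^2+e_s^4]\le C(H+tH^2).\tag{25}$$

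Next let $\bar z_s=E[z_s|\xi_s]$. Using successively (4), (9) and $\sum_{j\ne s}g_j=-g_s$, we get

$$\bar z_s=\sum_{j\ne s}E[\phi_s^TF_{g_j}^{-j}(U_s)|\xi_s]=\sum_{j\ne s}E[f_s(g_j)+W_{sj}h_j|\xi_s]=-E[(Ah)_s|\xi_s].$$

Thus $\sum_sE[\bar z_s^2]\le4E|h|^2\le Ct\Gamma$.

We also need a pointwise bound on $\bar z_s$. If $W_{sj}\ne0$, then $U_j<U_s$ and $h_j=f_j^{-s}(g_j)$. The variables $f_j^{-s}(g_j)$ are independent of $\xi_s$. Theorems 1 and 2 therefore give

$$\bar z_s^2\le2E[h_s^2|\xi_s]+2t\sum_{j\ne s}E[f_j^{-s}(g_j)^2]\le Ct\Gamma.$$

It follows that $\sum_sE|\bar z_s|^p\le C(t\Gamma)^{p/2}$ for $p=2,4$.

By (7), $z_s-z_s^{-j}=W_{sj}(r_j-z_j)$ for $j\ne s$. Apply (22) conditionally on $\xi_s$ and sum over $s$:

$$\sum_sE|z_s-\bar z_s|^p\le C\sum_sE\Big[\Big(\sum_jW_{sj}^2(r_j-z_j)^2\Big)^{p/2}\Big]\le Ct^{p/2}\sum_jE|r_j-z_j|^p.$$

The last step uses the column bound of Theorem 1. When $p=4$, it first uses Cauchy–Schwarz and the row bound.

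The finite quantity $Q_p=\sum_sE|z_s|^p$ thus satisfies

$$Q_p\le C(t\Gamma)^{p/2}+Ct^{p/2}(M+Q_p).$$

For small enough $t_0$, the term in $Q_p$ on the right can be absorbed on the left. As $\Gamma\le M$ by (16), we obtain $Q_2+Q_4\le C(tM+t^2\Gamma^2)$. Together with (24) and (25), this proves (23). The last assertion follows from (15), $\operatorname{Var}(V^\circ)\le4/M$ and $\beta\le2$. □

Every member of $\Phi$ is biased upwards, and (23) shows that it is unlikely to fall much below $V_M$. This justifies taking the minimum in (14).

**Theorem 5** *Assume (A) or (B). For $\tau\le t_0$, the map of Corollary 1 satisfies*

$$\big(E[(\hat V(\phi)-V_M)^2]\big)^{1/2}\le C\big(M^{-1/2}+B_M(D,K)\big).\tag{26}$$

*Furthermore, for every $\alpha\in(0,1)$ there is $\tau>0$, depending only on $\alpha$ and $n$, such that*

$$P\Big(|\tilde V-V_M|\le C\big(M^{-1/2}+B_M(D,K)\big)\Big)\ge1-\alpha.\tag{27}$$

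*The constant in (27) depends only on $\alpha,n,\gamma,C_n,C_m$.*

*Proof* Inequality (26) follows from Corollary 1 and Theorem 4.

Let $x=\lambda M^{-1/2}$ with $\lambda\ge1$, and let $\phi\in\Phi$ have parameter $t$. By (15), (23) and Chebyshev's inequality,

$$P(\hat V(\phi)<V^\circ-x)\le C\frac{(t+\beta)/M+t\beta^2}{(x+\beta/20)^2}\le C\Big(t+\frac1{\lambda\sqrt M}\Big),$$

where $C$ is absolute. The parameters $t$ sum over $\Phi$ to at most $\tau(1+(1-2^{-n})^{-1})$, and $|\Phi|\le2+n^{-1}\log_2M$. A union bound, with Chebyshev's inequality for $V^\circ$, gives

$$P(\tilde V<V_M-2x)\le C(n)(\tau+\lambda^{-1})+4\lambda^{-2}.$$

Choose $\tau\le t_0$ and $\lambda$ so that this is at most $\alpha/2$.

In the other direction, $\tilde V$ is at most the estimator in (26). By Markov's inequality, that estimator exceeds $V_M+C(M^{-1/2}+B_M(D,K))$ with probability at most $\alpha/2$ once $C$ is large enough. □

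## 6 Lower Bounds

Assume (B), or assume (A) together with $N_{packing}(\epsilon)\ge c_n\epsilon^{-n}$ for $0<\epsilon<1$ and some $c_n>0$. For $D\in[0,1]$ and $K\in[1,M]$, let $\mathcal P(D,K)$ consist of all models satisfying the smoothness condition whose two heterogeneity parameters are at most $D$ and $K$. The class $\mathcal P(D,M)$ places no restriction on the design.

As in [8], we randomize the individual distributions without changing the law of the sample. To keep the pooled regression function smooth, we generate the individual means from stopped random walks. The arguments for the two stationary terms are standard; compare [6,3].

**Theorem 6** *Put $b=B_M(D,M)$ if $K=M$, and $b=\min\{DK/M,(D/M)^{2\gamma/(2\gamma+n)}\}$ otherwise. Every estimator $T$, possibly randomized, satisfies*

$$\sup_{\mathcal P(D,K)}P\big(|T-V_M|\ge c(M^{-1/2}+b)\big)\ge\frac14.$$

*If $T$ is integrable under all models in the class, then also $\sup_{\mathcal P(D,K)}|E[T]-V_M|\ge cb$. The constant $c>0$ depends only on $n,\gamma,c_n,C_m$.*

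*Proof* There is $c_0\in(0,1]$ with the following property. For each integer $k\ge1$, there are distinct points $x_1,\dots,x_k$ at which any values $v_l$ with $|v_l|\le c_0k^{-\gamma/n}$ are interpolated by a function satisfying the smoothness condition. Under (A), take a packing with separation of order $k^{-1/n}$ and the function $\min_l(v_l+C_m\rho(x,x_l)^\gamma)$. Under (B), use disjoint smooth bumps of width of order $k^{-1/n}$.

Fix $k\le M$ and $\Delta\in(0,1]$, and put $N=\lfloor M/k\rfloor\ge M/(2k)$. Split the indices into $k$ consecutive groups of sizes $N_l\in\{N,N+1\}$, and set $X_i=x_l$ in group $l$. The density ratios $p_i/q$ are at most $2k$, and they equal one if $k=1$.

Let $a=\max\{1,\lfloor\sqrt N/2\rfloor\}$, so that $\sqrt N/4\le a\le\sqrt N$. Independently in each group, run a simple symmetric random walk from zero until it hits $\pm a$ or has made $N$ steps. Let $\sigma_i$ be its successive increments, with $\sigma_i=0$ after stopping. Each realization of $\sigma$ defines a model with independent outputs $Y_i\in\{-1,1\}$ of means $\Delta\sigma_i$. The null model has the same inputs and all means zero, and its residual variance is one.

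The $\sigma_i$ are martingale differences, so

$$E\Big[\prod_{i=1}^M\frac{1+\Delta\sigma_iy_i}2\Big]=2^{-M}\qquad\text{for all }y\in\{-1,1\}^M.$$

The mixture over $\sigma$ therefore gives the sample exactly its null distribution.

In each model, the mean squared deviation of the $m_i$ from $m$ is at most $\Delta^2$, and it is zero if $k=M$. Also, $|m(x_l)|\le\Delta a/N_l\le\Delta/\sqrt N$. The smoothness condition thus holds provided that

$$\Delta^2/N\le c_0^2k^{-2\gamma/n}.\tag{28}$$

An unrestricted walk hits $\pm a$ after $a^2$ steps on average. Our walk therefore hits with probability at least $3/4$, by Markov's inequality if $a>1$ and trivially if $a=1$. By Markov's inequality again, with probability at least $1/2$ at least half of the $k$ walks hit. A group whose walk hits has $N_lm(x_l)^2=\Delta^2a^2/N_l\ge\Delta^2/32$. Since $V_M=1-M^{-1}\sum_lN_lm(x_l)^2$, we always have $V_M\le1$, and

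$$P(V_M\le1-2s)\ge\frac12,\qquad s=\frac{\Delta^2k}{128M}.\tag{29}$$

The expectation of $T$ is the same under the null model and the mixture, while the mean of $V_M$ under the mixture is at most $1-s$. Hence some model has absolute bias at least $s/2$.

If $T\le1-s$ with null probability at least $1/4$, then $|T-V_M|\ge s$ with that probability under the null model. Otherwise (29) shows that $T>1-s$ and $V_M\le1-2s$ hold together with probability at least $1/4$ under the mixture. In both cases some model has $P(|T-V_M|\ge s)\ge1/4$.

It suffices to obtain each term of the claimed bounds separately. For $D>0$ take

$$k=\max\Big\{1,\Big\lfloor\min\big\{K/2,(M/D)^{n/(2\gamma+n)}\big\}\Big\rfloor\Big\},\qquad\Delta^2=c_0^2D/2.$$

Then (28) holds, all the models lie in $\mathcal P(D,K)$, and $s\ge c\min\{DK/M,(D/M)^{2\gamma/(2\gamma+n)}\}$. If $K=M$, we may also take $k=M$ and $\Delta=c_0M^{-\gamma/n}$, which gives $s\ge cM^{-2\gamma/n}$.

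For the term $M^{-1/2}$, let all inputs coincide and let the outputs be iid and symmetric on $\{-1,0,1\}$. Take $P(Y_i\ne0)$, which equals $V_M$, to be $1/2$ or $1/2+1/(4\sqrt M)$. The Kullback–Leibler divergence of the second sample law from the first is at most $1/4$. By Pinsker's inequality their total variation distance is below $1/2$. Under one of them, $T$ therefore errs by at least $1/(8\sqrt M)$ with probability at least $1/4$. □

Theorems 5 and 6 show that the minimax root mean squared error over $\mathcal P(D,M)$ is of order

$$M^{-1/2}+M^{-2\gamma/n}+(D/M)^{2\gamma/(2\gamma+n)},$$

uniformly in $D\in[0,1]$. The threshold for estimation at rate $M^{-1/2}$ thus moves from $\gamma\ge n/4$ under stationarity to $\gamma\ge n/2$ without it.

For $2\gamma<n$, a bias of order $M^{-2\gamma/n}$ is attainable over $\mathcal P(D,K)$ if and only if $DK=O(M^{1-2\gamma/n})$. Sufficiency is Corollary 1. For necessity, Theorem 6 requires $DK\le CM^{1-2\gamma/n}$ or $D\le CM^{-2\gamma/n}$, and the second condition implies the first because $K\le M$.

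## 7 Conclusion

The stationarity condition of [10] can be removed by changing the estimator, and the unavoidable cost is the second term of (1). The estimator (12) attains this bound for arbitrary input distributions and bounded heteroscedastic noise, and on the cube it exploits smoothness above one. Because its bias is nonnegative, the minimum over scales adapts to both smoothness and heterogeneity.

Some questions remain. The adaptive bound (27) holds at a fixed confidence level, and we have not proved it in mean square. The term $M^{-2\gamma/n}$ has been shown to be optimal only for unrestricted designs. For $2\gamma\ge n$ we have determined the total error, but not the smallest attainable bias. Finally, the order $M^{-4/n}$ in Example 2 concerns (12), and does not settle the conjecture of [10] about the statistic (11).
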